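# The cost of the extended variable in a two-layer Ritz method for the spectral fractional Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the exact algebraic convergence order of a two-layer ReLU Ritz method of Gu and Ng for $(-\Delta)^sU=f$. The domain is a cube of fixed dimension $d$, the data lie in a Sobolev ball and are supported in a fixed interior cube, and the trial functions have a fixed exponential decay rate $\eta\le1/2$. The weights are unrestricted. For rough data, the worst-case energy error behaves as in dimension $d+\min\{2-2s,\,3/2-s\}$, so the Caffarelli–Silvestre variable costs a fractional number of dimensions. For $s\ge1/2$, we deduce that the known energy error order $M^{-1/2}$ under a Barron hypothesis improves to $M^{-1/2-1/(2d+2)}$ and to no higher power. Finally, we show that below saturation a two-branch structure with trainable decay rates has a strictly higher order.

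**Key words.** Ritz method; fractional Laplacian; Caffarelli–Silvestre extension; ReLU network; lower bound

**AMS subject classifications.** 65N15; 41A25; 41A46; 68T07

## 1. Introduction

The spectral fractional Laplacian is a standard model of anomalous diffusion in a bounded region. Let $d\ge1$, $\Omega=(-1,1)^d$ and $0<s<1$, and consider $(-\Delta)^sU=f$, where $-\Delta$ carries the homogeneous Dirichlet condition. By the Caffarelli–Silvestre extension [3, 11], $U$ is the trace at $y=0$ of the solution of

$$
\begin{cases}\nabla\cdot(y^\alpha\nabla u)=0&\text{in }\mathcal D=\Omega\times(0,\infty),\\ -\lim_{y\to0}y^\alpha u_y=d_sf&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega\times[0,\infty),\end{cases}\tag{1.1}
$$

where $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$.

For classical methods, the extra variable need not affect the order. With $f\in\mathbb H^{1-s}$ and $M$ unknowns, graded finite elements give $M^{-1/(d+1)}$ [11], and sparse or $hp$ elements in $y$ give $M^{-1/d}$ for $d\le2$ [1], all up to logarithms. For $f\in\mathbb H^{r-s}$, keeping $M$ eigenfunctions gives $M^{-r/d}$.

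Gu and Ng [6] solve (1.1) with neural networks. Let $z=(x,y)$, $\sigma(t)=\max(t,0)$ and $h(x)=\prod_i(1-x_i^2)$. Let $\mathcal F_M$ consist of all sums $\sum_{i=1}^Ma_i\sigma(b_i\cdot z+c_i)$. Their two-layer classes are

$$
\begin{aligned}\mathcal S_M&=\{he^{-\eta y}\hat v:\hat v\in\mathcal F_M\},\\
\mathcal N_M&=\{he^{-\gamma'y}\hat v_1+hy^{2s}e^{-\gamma''y}\hat v_2:\ \hat v_1,\hat v_2\in\mathcal F_M,\ \gamma',\gamma''>0\},\end{aligned}
$$

where $\eta$ is fixed ($\eta=1/2$ in their experiments). They assume that $u=he^{-\eta y}v$ with $v$ in the Barron space, prove an energy error $O(M^{-1/2})$ for $\mathcal S_M$, and transfer it to $\mathcal N_M$ by inclusion. This leaves open the best order, the order implied by regularity of $f$, and whether the two classes differ.

Rates for shallow networks on unweighted Sobolev and Barron balls are well developed [8, 9, 12, 14]. Barron regularity and upper bounds for harmonic extensions are studied in [15, 17]. However, lower bounds by entropy or parameter counting cannot detect a cost of $y$, because linear spaces already approximate the solutions of (1.1) with order $r/d$. Wang [16] obtains lower bounds on Besov balls by counting neurons in cells of the parameter space, under a fixed coefficient budget. We use this counting idea, which goes back to discrepancy theory [13], in a regime where the cells contain many neurons.

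To state the result, put

$$
d_*=d+\min\{2-2s,\tfrac32-s\},\qquad
\beta=\begin{cases}\min\left\{\dfrac r{d_*},\,1\right\},&s\le\frac12,\\[2mm]\min\left\{\dfrac r{d_*},\,\dfrac{r+s-1/2}{d+1},\,1\right\},&s>\frac12.\end{cases}\tag{1.2}
$$

Fix $d$, $r>0$ and $0<\eta\le1/2$. Let $f$ range over the unit ball of $\mathbb H^{r-s}$, with support in $[-1/2,1/2]^d$. Our contributions are the following.

- The worst-case energy error of $\mathcal S_M$ is $M^{-\beta+o(1)}$, with no bound on the weights (Theorem 4.4). Always $\beta<r/d$. For $r=1$ and $s<1/2$, the order is even below that of graded finite elements.
- For $s\ge1/2$, the best energy exponent for $\mathcal S_M$ under the hypothesis of [6] is $\frac12+\frac1{2(d+1)}$, even among solutions of (1.1) (Corollary 4.5). For $s<1/2$, that hypothesis forces $f=0$.
- If $\beta<1$, then $\mathcal N_M$ has an order strictly larger than $\beta$ (Theorem 5.1).

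For $s=1/2$, the value $r/(d+1)$ is the familiar order for general $H^{1+r}$ functions of $d+1$ variables. For $s>1/2$, $d_*$ is the scaling dimension of the measure $y^\alpha dx\,dy$. Informally, data of frequency $N$ create a layer of thickness $1/N$, and the neurons that build it must cancel in the rest of the cylinder. This takes about $N^{d_*}$ neurons, although the layer has only $N^d$ degrees of freedom.

Section 2 fixes the variational setting. Section 3 proves the upper bounds, and Section 4 the lower bounds and the main theorem. Section 5 compares the two structures, and Section 6 concludes.

## 2. Minimization of Energy Functional

We write $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\tilde g(\tau)=\int g(t)e^{-i\tau\cdot t}dt$. Hats are reserved for networks. Constants may depend on $d,s,r,\eta$ and on fixed auxiliary exponents, but not on $M,N$ or $f$. In expressions $R^C$, the exponent depends only on $d$. We fix $\chi\in C_c^\infty(-1/3,1/3)$ with $\chi=1$ on $[-1/4,1/4]$.

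### 2.1. The space of weak solutions

Extend $f$ by odd reflection across the faces of $\Omega$. Then $f=\sum_kf_ke^{ik\cdot x}$ with $k\in\frac\pi2\mathbb Z^d\setminus\{0\}$. The norm $\|f\|_t=(\sum_k|k|^{2t}|f_k|^2)^{1/2}$ is a constant multiple of the $\mathbb H^t(\Omega)$ norm. Our data class is

$$
\mathcal K_r=\{f\text{ real}:\ \operatorname{supp}f\subset[-\tfrac12,\tfrac12]^d,\ \|f\|_{r-s}\le1\}.
$$

Let $\|w\|_E^2=\int_{\mathcal D}y^\alpha|\nabla w|^2$. By [11], the weak solution of (1.1) is

$$
u=\sum_k|k|^{-2s}f_ke^{ik\cdot x}\psi(|k|y),\qquad\psi(y)=\frac{2^{1-s}}{\Gamma(s)}y^sK_s(y),\tag{2.1}
$$

where $K_s$ is the modified Bessel function. Moreover $\|u\|_E\simeq\|f\|_{-s}$, and $\|\operatorname{tr}w\|_s\lesssim\|w\|_E$ when $w$ vanishes on the lateral boundary. The function $\psi$ is positive, $\psi(0)=1$, and $|\psi^{(j)}(y)|\lesssim y^{-j}e^{-3y/4}$.

### 2.2. Minimal energy functional

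The Ritz functional $\mathcal I[w]=\frac12\|w\|_E^2-d_s\langle f,\operatorname{tr}w\rangle$ satisfies $\mathcal I[w]-\mathcal I[u]=\frac12\|w-u\|_E^2$. Minimizing it is therefore best approximation in energy.

Call $\hat u$ *optimally scaled* if $t=1$ minimizes $\mathcal I[t\hat u]$. Every Ritz minimizer has this property, and any trial function acquires it by a rescaling that does not increase $\mathcal I$. For such $\hat u$, the error $u-\hat u$ is orthogonal to $\hat u$, so

$$
\|u-\hat u\|_E^2=d_s\langle f,U-\operatorname{tr}\hat u\rangle\lesssim\|f\|_{-s}\|U-\operatorname{tr}\hat u\|_s.\tag{2.2}
$$

## 3. Neural Network Approximation

The relative error at frequency $N$ will be governed by

$$
Q(M,N)=1+\frac M{N^{d+2-2s}}+\frac{M^2}{N^{2d+3-2s}}.
$$

### 3.1. Ridge expansion of the solution

Choose $\vartheta\in C_c^\infty(1/2,3/2)$ with $\sum_{\lambda\in2^{\mathbb Z}}\vartheta(t/\lambda)=1$ for $t>0$. Define $u_N$ by inserting $\vartheta(|k|/N)$ in (2.1). For $f\in\mathcal K_r$ we have $u=\sum_{N=2,4,8,\dots}u_N$ and $\|u_N\|_E\lesssim N^{-r}$.

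Fix a real Schwartz function $\varphi$ with $\tilde\varphi=1$ on $[-3/2,3/2]$ and $\operatorname{supp}\tilde\varphi\subset(-\pi,\pi)$. Put $\kappa=2s$ if $s\ne1/2$, and $\kappa=2$ if $s=1/2$. The following expansion is in the spirit of [4, 12].

**Lemma 3.1.** *Let $f\in\mathcal K_r$ and $0<\gamma\le N/4$. Then, on $\mathcal D$,*

$$
u_N=he^{-\gamma y}\sum_{\lambda\in2^{\mathbb Z}}\ \sum_{\nu=(n,j)\in\mathbb Z^d\times\mathbb Z}c_{\lambda,\nu}\,\varphi(\lambda Ny+n\cdot x+j),\tag{3.1}
$$

*with real coefficients satisfying, for every $m\ge0$,*

$$
\sum_\nu\langle\nu/N\rangle^{2m}|c_{\lambda,\nu}|^2\lesssim A_\lambda^2,\qquad A_\lambda=N^{-r-s}\min(\lambda,\lambda^{-\kappa}).\tag{3.2}
$$

*Proof.* Extend $\psi$ to a function $\Psi$ on $\mathbb R$. For $s\ne1/2$, take the even extension, for which Basset's integral gives $\tilde\Psi(\tau)=c_s(1+\tau^2)^{-s-1/2}$. For $s=1/2$, cut off $e^{-y}$ smoothly on the negative axis. In both cases $|\tilde\Psi^{(j)}(\tau)|\lesssim\langle\tau\rangle^{-1-\kappa-j}$ for $|\operatorname{Im}\tau|\le1/2$.

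Fourier inversion of $\Psi(|k|y)e^{\gamma y}$ gives

$$
e^{\gamma y}u_N=\sum_\lambda\frac1{2\pi}\int F_\lambda(x,\tau)e^{i\lambda N\tau y}d\tau,\qquad F_\lambda=\sum_k\mathfrak m_\lambda(k/N,\tau)f_ke^{ik\cdot x},
$$

where

$$
\mathfrak m_\lambda(\omega,\tau)=N^{-2s}\lambda\,\frac{\vartheta(|\tau|)\vartheta(|\omega|)}{|\omega|^{1+2s}}\,\tilde\Psi\Big(\frac{\lambda\tau+i\gamma/N}{|\omega|}\Big).
$$

All derivatives of $\mathfrak m_\lambda$ are $O(N^{-2s}\min(\lambda,\lambda^{-\kappa}))$. Hence the $H^m$ norm of $F_\lambda$ in $(x,\tau)$, over one period in $x$, is $O(A_\lambda N^m)$.

Next we divide by $h$. The function $F_\lambda$ is the convolution of the periodic extension of $f$ with a Schwartz kernel at scale $1/N$. On $[-5/4,5/4]^d\setminus[-3/4,3/4]^d$, which stays away from the support of that extension, each derivative of $F_\lambda$ is therefore $O(A_\lambda N^{-l})$ for every $l$. Since $\mathfrak m_\lambda$ is radial in $\omega$, $F_\lambda$ vanishes on the hyperplanes $x_i=\pm1$. Division by $x_i\mp1$ thus costs one derivative, and only in the region where all derivatives are small.

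Let $\chi_1$ be a cutoff equal to $1$ on $\Omega$ and supported in $[-5/4,5/4]^d$. It follows that

$$
W(X,\tau)=(\chi_1F_\lambda/h)(X/\tau,\tau)
$$

is supported in $(-\pi,\pi)^{d+1}$ and has $H^m$ norm $O(A_\lambda N^m)$. Its Fourier coefficients $c_{\lambda,\nu}$ satisfy (3.2). For $x\in\Omega$,

$$
F_\lambda(x,\tau)/h(x)=\tilde\varphi(\tau)\sum_\nu c_{\lambda,\nu}e^{i\tau(n\cdot x+j)}.
$$

Integrating in $\tau$ and taking real parts gives (3.1). ∎

By the Cauchy–Schwarz inequality, (3.2) implies

$$
\sum_\nu\langle\nu/N\rangle^m|c_{\lambda,\nu}|\lesssim A_\lambda N^{(d+1)/2}.\tag{3.3}
$$

### 3.2. Approximation property

We replace the terms of (3.1) by independent, almost unbiased random networks, following the sampling principle of [2, 8].

**Lemma 3.2.** *For $R\ge1$ and $\ell>0$ there is a random continuous piecewise linear function $S$, supported in $[-2R,2R]$ and with $O(R\ell)$ knots in expectation, such that for every $m$*

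$$
\|\mathbb ES-\varphi\|_{W^{1,\infty}}\lesssim R^{-m},\qquad\sup_t\big(\operatorname{Var}S(t)+\operatorname{Var}S'(t)\big)\lesssim(\ell+\ell^2)^{-1}.
$$

*Proof.* Let $\ell\ge1$ and $\Lambda(t)=\ell(1-\ell|t|)_+$. Since $\tilde\Lambda\ge4/\pi^2$ on $[-\pi,\pi]$, we have $\varphi=\varphi_\ell*\Lambda$, with $\varphi_\ell$ bounded in the Schwartz class. Let $S$ interpolate $g=\chi(\cdot/R)\varphi_\ell$ on a uniformly shifted grid of mesh $1/\ell$. Then $\mathbb ES=g*\Lambda$ and $\|S-g\|_{W^{1,\infty}}\lesssim1/\ell$, which gives both bounds.

For $\ell<1$, take the function constructed for $\ell=1$. Multiply it by $1/\ell$ with probability $\ell$, and by $0$ otherwise. ∎

**Theorem 3.3.** *Let $f\in\mathcal K_r$, $\varepsilon>0$, $N\le M$ and $\eta\le\gamma\le N/4$. Put $s_0=\min(s,1-s)$. There is a network $\hat v$ with $O(M^{1+\varepsilon})$ neurons such that*

$$
\|u_N-he^{-\gamma y}\hat v\|_E\lesssim M^\varepsilon N^{-r}Q(\gamma^{s_0}M,N)^{-1/2}+M^{-2}.
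$$

*Proof.* Let $R$ be a small positive power of $M$, and let $d\mu=y^\alpha e^{-2\gamma y}dx\,dy$. We have

$$
\|he^{-\gamma y}w\|_E^2\lesssim\int_{\mathcal D}(|\nabla w|^2+N^2|w|^2)\,d\mu.
$$

Since $\int_0^\infty\langle\lambda Ny+b\rangle^{-4}y^\alpha dy\lesssim(\langle b\rangle/\lambda N)^{2-2s}$, each term of (3.1) has energy norm $O(|c_{\lambda,\nu}|N\langle\lambda\rangle^s\langle\nu/N\rangle^2)$. By (3.3) and $\kappa\ge2s$, we may retain only the terms with $|\log\lambda|\le C\log M$ and $|\nu|\le RN$, at a cost $O(M^{-2})$.

Fix such a $\lambda$ and put $Y=\min(1/\lambda,1/\gamma)$. Let $\mu_\nu$ be the $\mu$-measure of the slab $|\lambda Ny+n\cdot x+j|\le2R$. These slabs lie in $y\le CR/\lambda$, and each point belongs to $O(R^CN^d)$ of them. Hence $\sum_\nu\mu_\nu\lesssim R^CN^dY^{2-2s}$.

Replace each $\varphi$ independently by the function of Lemma 3.2 with parameter

$$
\ell_\nu=\ell\Big(1+\frac{N\mu_\nu}{Y^{2-2s}}\Big),\qquad\ell=\frac M{N^{d+1}}.
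$$

Each knot is one neuron, so the expected width is $O(R^CM)$. The total bias is $O(M^{-2})$. By independence and (3.2), the variance in the energy norm is at most a constant times

$$
R^2N^2\langle\lambda\rangle^2\sum_\nu\frac{|c_{\lambda,\nu}|^2\mu_\nu}{\ell_\nu+\ell_\nu^2}
\lesssim\frac{R^2NA_\lambda^2\langle\lambda\rangle^2Y^{2-2s}}{\ell+\ell^2}
\lesssim\frac{R^2N^{-2r}\gamma^{-2s_0}}{Q(M,N)-1}.
$$

The last step uses $N^{2s-1}(\ell+\ell^2)=Q(M,N)-1$. It also uses $Y\le1/\gamma$ when $\lambda\le1$, and $\lambda^{2-4s}Y^{2-2s}\le\gamma^{-2s_0}$ when $\lambda\ge1$.

Sum over the $O(\log M)$ values of $\lambda$. Markov's inequality gives a realization that meets both the width bound and the error bound. The zero network has error $O(N^{-r})$. The better of the two proves the theorem, because $1+\gamma^{2s_0}(Q(M,N)-1)\gtrsim Q(\gamma^{s_0}M,N)$. ∎

### 3.3. Barron space

The Barron norm $\|v\|_{\mathcal B}$ is the infimum of $\mathbb E[|a|(|b|+|c|)]$ over representations $v=\mathbb E[a\sigma(b\cdot z+c)]$. Reweighting the probability measure shows that it equals the norm used in [6]. Part (iii) below is Makovoz's argument [8] for our weight.

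**Proposition 3.4.** *Let $0<\eta\le1/2$.*

*(i) If $s<1/2$ and a solution of (1.1) equals $he^{-\eta y}v$ with $v\in\mathcal B$, then $f=0$.*

*(ii) If $s\ge1/2$, $r>(d+3)/2-s$ and $f\in\mathcal K_r$, then $u=he^{-\eta y}v$ with $\|v\|_{\mathcal B}\lesssim1$.*

*(iii) For every $v\in\mathcal B$, $\ \inf_{\hat u\in\mathcal S_M}\|he^{-\eta y}v-\hat u\|_E\lesssim M^{-1/2-1/(2d+2)}\|v\|_{\mathcal B}$.*

*Proof.* (i) Barron functions are Lipschitz and $\alpha>0$, so $y^\alpha u_y\to0$.

(ii) The identity $\varphi(t)=\int\varphi''(c)\sigma(t-c)\,dc$ bounds the Barron norm of the ridge function in (3.1) by $CN\langle\lambda\rangle\langle\nu/N\rangle$. By (3.3), $\|v\|_{\mathcal B}\lesssim\sum_{N,\lambda}N^{(d+3)/2}\langle\lambda\rangle A_\lambda$. This sum converges, since $\kappa>1$ and $r+s>(d+3)/2$.

(iii) We use Haussler's packing lemma [10, Lemma 5.14]. If a family of sets cuts $O(n^D)$ subsets from any $n$ points, with $D>1$, then a subfamily whose pairwise symmetric differences have probability at least $\delta$ has $O(\delta^{-D})$ members. The case of a general probability measure follows from the finite case by sampling.

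Homogeneous halfspaces $H_\theta\subset\mathbb R^{d+2}$, with unit normal $\theta$, satisfy this with $D=d+1$. Let $\bar\mu$ be the sum of surface measure on the sphere and $y^\alpha e^{-2\eta y}dz$ on $\mathcal D\times\{1\}$. The functions $g_\theta=he^{-\eta y}\sigma(\theta\cdot(z,1))$ satisfy $\|g_\theta-g_{\theta'}\|_E^2\lesssim\bar\mu(H_\theta\triangle H_{\theta'})$. So $\{\pm g_\theta\}$ splits into $O(M)$ cells of diameter $O(M^{-1/(2d+2)})$.

Write $he^{-\eta y}v$ as $O(\|v\|_{\mathcal B})$ times an expectation over this set. Draw $\lceil Mp\rceil$ samples from each cell of probability $p$. This uses $O(M)$ neurons and has variance $O(M^{-1-1/(d+1)}\|v\|_{\mathcal B}^2)$. ∎

## 4. Ritz Method and Error Estimation

### 4.1. Networks with unbounded weights

A partial Fourier transform turns a network into an exponential sum. We control such sums by an inequality of Turán type. Inequalities of this kind and their Blaschke product proofs are classical; see [5, 7] for related forms.

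**Lemma 4.1.** *Let $g(j)=\sum_{i=1}^Ka_iz_i^j$ with $|z_i|=1$, and let $T\ge K$. Then*

$$
|g(0)|^2\le\frac{7K}T\sum_{j\ge1}e^{-2j/T}|g(j)|^2.
$$

*Proof.* Put $\varrho=e^{-1/T}$ and

$$
P(z)=\prod_i\frac{1-z/z_i}{1-\varrho^2z/z_i}=1+\sum_{j\ge1}p_jz^j.
$$

Since $P(z_i)=0$, we have $g(0)=-\sum_{j\ge1}p_jg(j)$. Since $|P|=\varrho^{-K}$ on $|z|=1/\varrho$, we have $\sum_{j\ge1}|p_j|^2\varrho^{-2j}=e^{2K/T}-1\le7K/T$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma handles large weights that cancel each other.

**Lemma 4.2.** *Let $B\subset\mathbb R^{d+1}$ be a unit cube. There are $m,C$, depending only on $d$, with the following property. Let $\hat v\in\mathcal F_M$, $\|\hat v\|_{L^1(B)}\le1$ and $0<\delta<1/4$. Then some network $\hat v^\circ$ with at most $CM$ neurons and $\sum_i|a_i||b_i|\le(M/\delta)^C$ satisfies*

$$
\Big|\int(\hat v-\hat v^\circ)g\Big|\le\delta\|g\|_{C^m}
$$

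*for all smooth $g$ that are orthogonal to affine functions and supported in $B_\delta=\{z\in B:\operatorname{dist}(z,\partial B)>\delta\}$.*

*Proof.* Put $X=M/\delta$. Let $|w|_{-m}$ be the supremum of $|\int wg|$ over $g\in C_c^\infty(\operatorname{int}B)$ with $\|g\|_{C^m}\le1$. All exponents and orders in this proof depend only on $d$.

By a volume count, each corner cube of $B$ of side $\delta$ contains a ball of radius $\varrho=c\delta/M$ that misses the hyperplanes of all neurons. Call the centres $z_0,z_1,\dots$. Their convex hull contains $B_\delta$. So any of these hyperplanes that meets $B_\delta$ separates $z_0$ from some $z_l$.

*One segment.* Let $w$ be an affine function plus some of the neurons of $\hat v$, and suppose $|w|_{-m}\le X^C$. Use coordinates $z=z_0+t(z_l-z_0)+\varrho z'/2$, with $z'\perp z_l-z_0$. Up to an affine function, the neurons of $w$ that separate $z_0$ from $z_l$ sum to

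$$
w_l=\sum_ia_i\sigma(t-c_i-p_i\cdot z').
$$

Here $0<c_i+p_i\cdot z'<1$ for $|z'|\le1$, so $\theta_i=(c_i,p_i)$ has $|\theta_i|\le1$.

Take a cutoff $\chi_\varrho$ equal to $1$ on $[0,1]$ and supported within $c\varrho$ of it. The tube $\operatorname{supp}\chi_\varrho\times\{|z'|\le1\}$ lies in the convex hull of the two balls, so it misses all other hyperplanes of $w$. Thus, for $\zeta=(\xi,\zeta')$ with $|\zeta'|<\xi$,

$$
\int\chi_\varrho(t)\,\partial_t^2w(t,\zeta'/\xi)\,e^{-i\xi t}dt=\sum_ia_ie^{-i\zeta\cdot\theta_i}.
$$

Convolve in $\zeta$ with a smooth even probability density $\phi_0$ supported in $|\zeta|\le1/4$. The right side becomes $F(\zeta)=\sum_ia_i\tilde\phi_0(\theta_i)e^{-i\zeta\cdot\theta_i}$. For $\xi\ge1+|\zeta'|$, the left side becomes the integral of $w$ against a test function of $C^m$ norm at most $(X\langle\zeta\rangle)^C$. Hence $|F(\zeta)|\le(X\langle\zeta\rangle)^C$ on this cone.

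For arbitrary $\zeta$, the points $\zeta+j(1+2|\zeta|)(1,0)$ lie in the cone for all $j\ge1$. Lemma 4.1 with $T=M$ therefore extends the bound to all $\zeta$, with a larger $C$.

We have $\tilde\phi_0\ge1/2$ on $|\theta|\le3$. Given a smooth $G$, apply Fourier inversion to a cutoff of $G/\tilde\phi_0$. For some $m'\ge m$, this gives

$$
\Big|\sum_ia_iG(\theta_i)\Big|\le X^C\|G\|_{C^{m'}(|\theta|\le2)}.\tag{4.1}
$$

Let $G_g(c,p)=\int\sigma(t-c-p\cdot z')g\,dz$. Shifting $t$ shows that $\|G_g\|_{C^n(|\theta|\le3)}\le X^C\|g\|_{C^n}$ for $n\le m'+1$. In particular, $|w_l|_{-m'}\le X^C$.

*Iteration.* Start with $w=\hat v$ and $m=0$. After each segment, replace $w$ by $w-w_l$ and $m$ by $m'$. After $2^{d+1}-1$ steps, the remainder is affine on $B_\delta$.

*Rounding.* Let $\mathsf B$ be the tensor cardinal B-spline of order $m'+2$. Replace $w_l$ by the network with parameters $\delta_1n$, $n\in\mathbb Z^{d+1}$, and coefficients $a_n^\circ=\sum_ia_i\mathsf B(\theta_i/\delta_1-n)$. At most $CM$ of these are nonzero, and $|a_n^\circ|\le X^C\delta_1^{-m'}$ by (4.1).

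We have $\sum_na_n^\circ G(\delta_1n)=\sum_ia_i(\Pi G)(\theta_i)$, where $\Pi G=\sum_nG(\delta_1n)\mathsf B(\cdot/\delta_1-n)$ is Schoenberg's operator. Derivatives of $\Pi G$ are convex combinations of nearby difference quotients of $G$, so $\|\Pi G-G\|_{C^{m'}}\lesssim\delta_1\|G\|_{C^{m'+1}}$. By (4.1), the replacement changes $\int w_lg$ by at most $X^C\delta_1\|g\|_{C^{m'+1}}$. Take $\delta_1=X^{-C'}$ with $C'$ large, and sum over $l$. ∎

### 4.2. Lower bound at one frequency

**Theorem 4.3.** *Fix $\eta>0$, $A\ge d$ and $\varepsilon>0$. For every large $N$ there is $f\in\mathcal K_r$, with $\|f\|_{-s}\lesssim N^{-r}$, such that*

$$
\|u-\hat u\|_E\ge N^{-r-\varepsilon}Q(M,N)^{-1/2}
$$

*for all $N^d\le M\le N^A$ and all $\hat u\in\mathcal S_M$.*

*Proof.* Let $R=N^{\varepsilon_0}$, with $0<\varepsilon_0<1/10$ chosen at the end, and let $L=N/R$. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$. Put $B=[-1/2,1/2]^d\times[0,1]$, $x=(x_1,x')$, $v=e^{\eta y}u/h$ and $\hat v=e^{\eta y}\hat u/h$. When $d=1$, the variables $x',\omega,p$ below are absent.

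We construct a transform of $v$ that is large at the first point of an arithmetic progression and negligible at the later points. Lemma 4.1 limits how well a network can imitate this.

*Step 1: the transform.* For $\zeta=(\xi,\omega,\tau)$ with $\xi\ge1$, $|\omega|\le\xi/3$ and $0<\tau\le\xi/2$, set

$$
\mathcal Tw(\zeta)=\int\chi(x_1)\,\partial_1^2w(x_1,\omega/\xi,\tau/\xi)\,e^{-i\xi x_1}dx_1.
$$

Since $\chi\partial_1^2w=\partial_1(\chi\partial_1w)-\chi'\partial_1w$ and $d\zeta=\xi^d\,d\xi\,dx'dy$, Plancherel's theorem gives

$$
\int|\mathcal Tw|^2\xi^{-d-2}(\tau/\xi)^\alpha d\zeta\lesssim\int_By^\alpha|\partial_1w|^2.\tag{4.2}
$$

Let $\phi\in C_c^\infty(-1,1)$ be a probability density that is positive on $[-1/2,1/2]$. Put $\Phi(\zeta)=L^{-d}\phi(\xi/L)\phi(\tau)\prod_i\phi(\omega_i/L)$. For $q=(c,p)$ in the ball $P=\{|q|\le1/8\}\subset\mathbb R^d$, define

$$
\mathcal G_jw(q)=\int\Phi(\zeta)e^{i\zeta\cdot(q,0)}\,\mathcal Tw(\zeta_j+\zeta)\,d\zeta,\qquad\zeta_j=(N,0,2)+j\rho,\quad j\ge0.
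$$

Here $\rho$ is uniformly distributed in $(R^3,0,R)+[0,1]^{d+1}$. On $\zeta_j+\operatorname{supp}\Phi$, with $x'=\omega/\xi$ and $y=\tau/\xi$, we have

$$
\xi\simeq N+jR^3,\qquad\tau\simeq1+jR,\qquad|x'|\lesssim R^{-1},\qquad N^{-1}\lesssim y\lesssim R^{-2}.\tag{4.3}
$$

Plancherel's theorem in $q$ and the Cauchy–Schwarz inequality in $\tau$ give

$$
\int_P|\mathcal G_jw|^2dq\lesssim L^{-d}\int\Phi(\zeta)|\mathcal Tw(\zeta_j+\zeta)|^2d\zeta.
$$

If $\zeta$ has density $\Phi$, then $\zeta_j+\zeta$ has independent coordinates and density $O((L+j)^{-d}(1+j)^{-1})$. Write $\mathcal E=\|u-\hat u\|_E$. By (4.2), (4.3) and the Poincaré inequality in $x_1$,

$$
I_j:=\mathbb E_\rho\int_P|\mathcal G_j(v-\hat v)|^2dq\lesssim R^CN^{-d}\frac{(N+j)^{2+\alpha}}{(1+j)^{1+\alpha}}\,\mathcal E^2.\tag{4.4}
$$

*Step 2: the data.* Let $a\in C_c^\infty((-1/2,1/2)^d)$ be real and equal to $h$ on $[-1/3,1/3]^d$. For $k\in\frac\pi2\mathbb Z^d$ with $N/2\le|k|\le2N$, let $f^k=|k|^{2s}a\,e^{ik\cdot x}$. Let $a_l$ be the Fourier coefficients of the $4$-periodization of $a$. They decay rapidly, and $\psi$ and $y\psi'$ are bounded. Hence, uniformly in $x$ and $y$,

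$$
\sum_{l\ne-k}a_l\frac{|k|^{2s}}{|k+l|^{2s}}\psi(|k+l|y)e^{i(k+l)\cdot x}=a(x)e^{ik\cdot x}\psi(|k|y)+O(N^{-1}).
$$

The solution for $f^k$ is the sum of $2^d$ signed reflections of this function, and the reflected copies of $a$ vanish on $\Omega$. So on the region used by $\mathcal G_0$, the corresponding $v^k$ equals $w^k+O(N^{-1})$, where $w^k=e^{ik\cdot x}\psi(|k|y)$.

Put $H(\xi,x',y)=\xi^d\Phi(\xi-N,\xi x',\xi y-2)$. Then

$$
\mathcal G_0w(q)=e^{-iNc}\int H\,e^{i\xi(c+p\cdot x')}\,\mathcal Tw(\xi,\xi x',\xi y)\,d\xi\,dx'dy,
$$

and

$$
\int H\,dx'dy=L^{-1}\phi\Big(\frac{\xi-N}L\Big),\qquad\int|\partial_\xi H|\,dx'dy\lesssim L^{-2},\qquad\int\sup_\xi H\,dx'dy\lesssim L^{-1}.
$$

The last bound, the Cauchy–Schwarz inequality and Plancherel's theorem in $x_1$ give $|\mathcal G_0w|\lesssim N^2L^{-1/2}\sup|w|$. Thus $\mathcal G_0(v^k-w^k)=O(NL^{-1/2})$.

For the main term, $\mathcal Tw^k=-k_1^2\tilde\chi(\xi-k_1)e^{ik'\cdot x'}\psi(|k|y)$. Replacing $H(\xi,\cdot)$ by $H(k_1,\cdot)$ costs $O(N^2L^{-2})$. We then integrate in $\xi$ and use $\chi(c+p\cdot x')=1$, obtaining

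$$
|\mathcal G_0v^k(q)|=2\pi k_1^2\Big|\int H(k_1,x',y)e^{i(k_1p+k')\cdot x'}\psi(|k|y)\,dx'dy\Big|+o(N^2/L).
$$

Take $|k_1-N|\le L/2$, and let $k'$ be a lattice point nearest to $-k_1p$. The phase is then $O(1/R)$ and $\psi(|k|y)\gtrsim1$, so $|\mathcal G_0v^k(q)|\gtrsim N^2/L$. There are $\simeq L$ such $k$. Therefore $\sum_k|\mathcal G_0v^k(q)|^2\gtrsim N^3$ for every $q\in P$.

Now let $f=\sum_k(g_k\operatorname{Re}f^k+g_k'\operatorname{Im}f^k)$, with independent standard Gaussian coefficients. For each $q$, the real or imaginary part of $\mathcal G_0v(q)$ is a Gaussian of variance $\gtrsim N^3$. So $|\mathcal G_0v(q)|^2<c_0N^3$ has probability at most $1/8$ if $c_0$ is small. Also $\mathbb E\|f\|_t^2\lesssim N^{d+4s+2t}$ for each fixed $t$. By Fubini's theorem and Markov's inequality, we can fix $f$ with

$$
\|f\|_{-s}\lesssim N^{d/2+s},\qquad\|f\|_{r-s}\lesssim N^{d/2+s+r},\qquad|\mathcal G_0v|^2\ge c_0N^3\ \text{ on half of }P.\tag{4.5}
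$$

By (2.1), $|\partial_1^mv|\lesssim\|f\|_{-s}\,y^{-m-d}$ on $B$. Integrating by parts and using (4.3), we get $|\mathcal Tv|\lesssim\|f\|_{-s}N^{d+2}\tau^{-m}$ for every $m$. Hence $\mathcal G_jv$ is negligible, uniformly in $j\ge1$.

*Step 3: the network.* We may assume $\mathcal E\le N^{d/2+s}$, since otherwise (4.7) below holds. Then $\|\hat v\|_{L^1(B)}\lesssim N^{d/2+s}$, by the Poincaré inequality and $\alpha<1$.

The functional $w\mapsto\mathcal G_jw(q)$ is integration against a smooth function. That function is supported in $B_{c_1/N}$ for some $c_1>0$ and is orthogonal to affine functions. Its $C^m$ norm is at most a fixed power of $N(1+j)$. Apply Lemma 4.2 with $\delta$ a sufficiently large negative power of $N$. We obtain $\hat v^\circ$ with $O(M)$ neurons and $\sum_i|a_i||b_i|$ polynomial in $N$, such that

$$
\sum_{j\ge0}e^{-2j/T}|\mathcal G_j(\hat v-\hat v^\circ)(q)|^2\le1\qquad\text{for all }T\le N^{A+1}.\tag{4.6}
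$$

The operator $\mathcal T$ annihilates affine functions and neurons independent of $x_1$. Up to scaling and an affine term, each other neuron of $\hat v^\circ$ is $\sigma_i=\sigma(x_1-c_i-p_i\cdot x'-\ell_iy)$. With $q_i=(c_i,p_i)$,

$$
\mathcal G_j\sigma_i(q)=e^{-i\zeta_j\cdot(q_i,\ell_i)}\int\Phi(\zeta)\,\chi(c_i+p_i\cdot x'+\ell_iy)\,e^{-i\zeta\cdot(q_i-q,\ell_i)}d\zeta,
$$

where $x'$ and $y$ are evaluated at $\zeta_j+\zeta$. Put $D_i=L|q_i-q|+|\ell_i|$, and call the neuron *near* $q$ if $D_i<R$.

For a near neuron, (4.3) shows that the factor $\chi$ equals $1$. The integral is then independent of $j$.

For any other neuron, rescale $\operatorname{supp}\Phi$ to $[-1,1]^{d+1}$. The phase is linear, with gradient $\simeq D_i$. All derivatives of $x'$ and $y$ are $O(1/R)$, and $|p_i|+|\ell_i|\lesssim D_i$. So derivatives of order $m$ of the amplitude are $O((D_i/R)^m)$. Integrating by parts $m$ times bounds the integral by $O(R^{-m})$. Since the weights are polynomial in $N$, these neurons have a negligible total contribution.

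Each neuron is near a set of $q$ of measure $O((R/L)^d)$. Let $K=\lceil C_1R^{2d}M/N^d\rceil$ with $C_1$ large. Outside a quarter of $P$, at most $K$ neurons are near $q$. For those $q$, the sequence $j\mapsto\mathcal G_j\hat v^\circ(q)$ has the form in Lemma 4.1, up to a uniformly negligible error.

*Step 4: comparison.* Take $T=K+N$. The conclusions of Steps 2 and 3 both hold on a set of measure at least $|P|/4$ that does not depend on $\rho$. There, Lemma 4.1, (4.5) and (4.6) give

$$
N^3\lesssim1+|\mathcal G_0(v-\hat v)|^2+\frac KT\sum_{j\ge1}e^{-2j/T}|\mathcal G_j(v-\hat v)|^2.
$$

Splitting the sum at $j=N$, we have

$$
\sum_{j\ge1}e^{-2j/T}\frac{(N+j)^{2+\alpha}}{(1+j)^{1+\alpha}}\lesssim(N^{2+\alpha}+T^2)\log N.
$$

Integrate over $q$, average over $\rho$, and use (4.4). This yields

$$
N^3\lesssim R^CN^{-d}(N^{3-2s}+KT)\,\mathcal E^2\lesssim R^CN^{3-2s-d}Q(M,N)\,\mathcal E^2,
$$

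that is,

$$
\mathcal E^2\gtrsim R^{-C}N^{d+2s}/Q(M,N).\tag{4.7}
$$

Finally, divide $f$ by $CN^{d/2+s+r}$ and take $\varepsilon_0$ small. ∎

### 4.3. Error estimation

For $N=M^n$ with $n\ge0$, we have $N^{-r}Q(M,N)^{-1/2}\simeq M^{-g(n)}$, where

$$
g(n)=rn+\max\Big\{0,\ \frac{1-(d+2-2s)n}2,\ 1-\big(d+\tfrac32-s\big)n\Big\}.
$$

This function is convex and piecewise linear, with $g(0)=1$. It has a corner at $n=1/d_*$, with value $r/d_*$. If $s>1/2$, it has one more corner at $n=1/(d+1)$, with value $(r+s-1/2)/(d+1)$. Consequently,

$$
\sup_{N\ge1}N^{-r}Q(M,N)^{-1/2}\simeq M^{-\beta}.\tag{4.8}
$$

**Theorem 4.4.** *Fix $d\ge1$, $0<s<1$, $r>0$ and $0<\eta\le1/2$, and let $\beta$ be as in (1.2). Then*

$$
\sup_{f\in\mathcal K_r}\ \inf_{\hat u\in\mathcal S_M}\|u-\hat u\|_E=M^{-\beta+o(1)}\qquad(M\to\infty).
$$

*Moreover, for every $\varepsilon>0$ and all large $M$, there is $f\in\mathcal K_r$ for which every optimally scaled $\hat u\in\mathcal S_M$ satisfies*

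$$
\|U-\operatorname{tr}\hat u\|_s\ge M^{-r/d_*-\varepsilon}.\tag{4.9}
$$

*Proof.* Apply Theorem 3.3 with $\gamma=\eta$ to each dyadic $N\le M$, and discard the remaining $u_N$. By (4.8), the error is $O(M^{\varepsilon-\beta}\log M+M^{-r})$, and the width is $O(M^{1+\varepsilon}\log M)$. Since $\beta<r$ and $\varepsilon$ is arbitrary, the upper bound follows.

For the lower bound, apply Theorem 4.3 with $N=M^n$, where $n<1/d$ minimizes $g$. If the minimizer is $0$, take $n>0$ arbitrarily small. For (4.9), take $N=M^{1/d_*}$, so that $Q(M,N)\le3$, and combine Theorem 4.3 with (2.2). ∎

Thus, whenever $\beta=r/d_*$, the order is also exact for the $\mathbb H^s$ error of the original equation.

**Corollary 4.5.** *Let $s\ge1/2$ and $0<\eta\le1/2$. The estimate*

$$
\inf_{\hat u\in\mathcal S_M}\|u-\hat u\|_E\le CM^{-p}\|v\|_{\mathcal B}
$$

*holds, with one constant $C$, for all $M$ and all solutions $u=he^{-\eta y}v$ of (1.1) if and only if $p\le\frac12+\frac1{2(d+1)}$.*

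*Proof.* Sufficiency is Proposition 3.4(iii). Conversely, Proposition 3.4(ii) and Theorem 4.4 give $p\le\beta\le(r+s-1/2)/(d+1)$ for every $r>(d+3)/2-s$. Let $r$ decrease to this value. ∎

## 5. Comparison of Structures

The second branch of $\mathcal N_M$ was introduced in [6] to fit the singularity $y^{2s}$. It also has another effect. It can carry the slowly decaying part of $u$, which lets the first branch decay quickly.

**Theorem 5.1.** *Let $0<r<d+3/2-s$, which is the range where $\beta<1$. There is $\beta'>\beta$, depending on $d,s,r$, such that*

$$
\sup_{f\in\mathcal K_r}\ \inf_{\hat u\in\mathcal N_M}\|u-\hat u\|_E\lesssim M^{-\beta'}.
$$

*Proof.* Take $\gamma'=\gamma=M^\theta$, with $\theta>0$ small, and $\gamma''=1$. By Theorem 3.3 and (4.8), the first branch approximates $\sum_{N\ge4\gamma}u_N$ with width $O(M^{1+\varepsilon})$ and error $O(M^{\varepsilon-(1+s_0\theta)\beta}+M^{-r})$.

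The remaining part $u^{\rm lo}$ is a sum of $O(\gamma^d)$ terms $U_\omega(x)\psi(\omega y)$, with $\pi/2\le\omega\le6\gamma$. Each $U_\omega$ is a trigonometric polynomial that vanishes on the hyperplanes $x_i=\pm1$. The series for $K_s$ gives $\psi(y)=\psi_1(y)+y^{2s}\psi_2(y)$, with $\psi_1,\psi_2$ entire. Hence $\psi(\omega y)=e^{-\gamma y}g_1+y^{2s}e^{-y}g_2$ for $y>0$, where

$$
\begin{aligned}g_1&=e^{\gamma y}\chi(\gamma y)\psi_1(\omega y),\\
g_2&=e^y\big[\chi(\gamma y)\omega^{2s}\psi_2(\omega y)+\mathbf 1_{y>0}(1-\chi(\gamma y))y^{-2s}\psi(\omega y)\big].\end{aligned}
$$

Both functions are smooth on $\mathbb R$, and each derivative is bounded by a power of $\gamma$. Therefore

$$
u^{\rm lo}=he^{-\gamma y}v_1+hy^{2s}e^{-y}v_2,\qquad\|v_i\|_{C^{2d+6}([-2,2]^d\times\mathbb R)}\lesssim\gamma^C,
$$

where $C$ does not depend on $\theta$.

Cut off $v_i$ inside $(-2,2)^d\times(-2\gamma,2\gamma)$ without changing it on $\Omega\times[0,\gamma]$, and expand it in a real Fourier series. The coefficient of index $n\in\mathbb Z^{d+1}$ is $O(\gamma^C\langle n\rangle^{-2d-6})$. Interpolate the profile of that plane wave on $\lfloor M\langle n\rangle^{-d-2}\rfloor$ equal intervals covering its range on the box, and extend it by constants. Omit the wave if this number is zero.

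The $W^{1,\infty}$ error of this wave on the box is $O(\langle n\rangle^{d+4}/M)$. Summation gives networks of width $O(M)$ with error $O(\gamma^C/M)$ on $\Omega\times[0,\gamma]$ and $W^{1,\infty}$ norm $O(\gamma^C)$ on $\mathcal D$. We also have

$$
\|he^{-\gamma y}w\|_E+\|hy^{2s}e^{-y}w\|_E\lesssim\gamma\|w\|_{W^{1,\infty}},
$$

and the region $y>\gamma$ carries an extra factor $e^{-\gamma/2}$. The total error is thus

$$
O\big(M^{\varepsilon-(1+s_0\theta)\beta}+M^{-r}+M^{C\theta-1}\big),
$$

with width $O(M^{1+\varepsilon})$. Since $\beta<\min(r,1)$, it suffices to choose first $\theta$ and then $\varepsilon$ small. ∎

## 6. Conclusion

For interior Sobolev data on a cube, we have determined the algebraic order of the two-layer Ritz method with a fixed decay rate $\eta\le1/2$. For rough data, the extended variable costs $\min\{2-2s,3/2-s\}$ dimensions, however the weights are chosen. The same analysis gives the best exponent under the Barron hypothesis for $s\ge1/2$, and it separates the two structures of [6] by a power of the width when $\beta<1$.

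The constants depend on $d$, and quadrature and optimization errors are not included. The lower bounds persist for data that reach $\partial\Omega$, since that class is larger, but our upper bounds use the interior support. The factor $M^{o(1)}$ in Theorem 4.4 and the exact order of $\mathcal N_M$ remain undetermined.
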